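# Federated Natural Policy Gradient Has Horizon Exponent 9/4

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated natural policy gradient (FedNPG) lets agents with private rewards learn a common policy over a network by mixing their log-policies and tracking the global Q-function. Yang, Cen, Wei, Chen and Chi (2023) bounded its iteration complexity by $\widetilde O\big(\sqrt N(1-\gamma)^{-9/2}(1-\sigma)^{-1}\varepsilon^{-3/2}\big)$. Here $N$ is the number of agents, $\gamma$ the discount factor, $1-\sigma$ the spectral gap and $\varepsilon$ the accuracy.

We determine how far this bound can be improved. With the best constant learning rate, the worst-case complexity over lazy networks is
$$\widetilde\Theta\left(\frac{1}{(1-\gamma)^{9/4}(1-\sigma)\,\varepsilon}\right).$$
The lower bound covers every constant learning rate and holds already for two agents. The exponent $2$ known for centralized NPG is therefore out of reach for FedNPG, even when the spectral gap is $1/2$. The matching upper bound uses martingale inequalities to control disagreement in the Fisher norm of trajectories.

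## 1 Introduction

In federated multi-task reinforcement learning, several agents face the same dynamics but receive different rewards. They seek one policy that maximizes the average return, while each agent evaluates only its own reward and talks only to its neighbors.

Natural policy gradient (NPG) suits this problem because its guarantees do not depend on the number of states. With $H=1/(1-\gamma)$, centralized NPG reaches accuracy $\varepsilon$ in $O(H^2/\varepsilon)$ iterations for every sufficiently large constant learning rate (Agarwal et al., 2021). Yang et al. (2023) decentralized it by Q-tracking. Their guarantee is also nearly dimension-free, but it scales as $H^{9/2}/\varepsilon^{3/2}$.

In convex optimization, gradient tracking typically recovers the centralized rate up to a factor depending only on the network. One might therefore attribute the whole discrepancy to the analysis. This leads to the question:

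> *Can FedNPG be tuned to match the centralized guarantee up to a network factor? If not, what is its true complexity?*

### 1.1 Our contributions

The answer to the first question is no. We settle the second up to logarithmic factors.

- **Lower bound.** For every constant learning rate, some instance with at most $H$ states and $H$ actions forces $\Omega\big(H^{9/4}/((1-\sigma)\varepsilon)\big)$ iterations.
- **Upper bound.** This complexity is attained on every lazy network, with only logarithmic dependence on the numbers of agents and actions.

| Method and source | Iteration complexity |
|---|---|
| Centralized NPG (Agarwal et al., 2021) | $O(H^2/\varepsilon)$ |
| FedNPG (Yang et al., 2023) | $\widetilde O\big(\sqrt N H^{9/2}/((1-\sigma)\varepsilon^{3/2})\big)$ |
| FedNPG, any constant rate (Theorem 1) | $\Omega\big(H^{9/4}/((1-\sigma)\varepsilon)\big)$ |
| FedNPG, lazy networks (Theorem 2) | $\widetilde O\big(H^{9/4}/((1-\sigma)\varepsilon)\big)$ |

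*Table 1: Worst-case complexity of the unregularized methods under exact policy evaluation.*

### 1.2 Related work

**Multi-task policy optimization.** The closest work is Yang et al. (2023), whose algorithm and optimality criterion we use unchanged. Zeng et al. (2024) obtain an $O(T^{-1/2})$ rate for decentralized NPG with constraints. Zhu et al. (2024) obtain fast rates for a server-based policy gradient method under gradient domination. These works give upper bounds.

**Limits of gradient tracking.** Koloskova et al. (2021) sharpened the network dependence of gradient tracking by separating the effects of positive and negative eigenvalues. Tian et al. (2026) give exact rates for strongly convex objectives, and Alghunaim et al. (2026) give spectral lower bounds with stochastic gradients. These results do not address the horizon of an MDP.

**Borrowed tools.** Our ladder of states adapts the tight example for approximate policy iteration in Bertsekas and Tsitsiklis (1996). There an adversary supplies the errors, whereas here the algorithm must produce them itself. The upper bound uses the regret argument of Agarwal et al. (2021) and the law of total variance, as in Azar et al. (2013).

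Lemma 2 is a Markov-chain form of an inequality for martingales of bounded mean oscillation (BMO); see Bañuelos and Bennett (1988) and Delbaen and Tang (2010, Lemma 1.6). Lemma 3 adapts the a priori estimates of Delbaen and Tang and the change-of-measure theory in Kazamaki (1994). Lemma 4 follows the interpolation method of Stein (1970). We prove all three in the forms needed.

**Notation.** The constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, are absolute and may change between lines. For matrices, $\|\cdot\|$ is the $\ell_\infty\to\ell_\infty$ norm.

## 2 Model and backgrounds

### 2.1 Federated multi-task RL

The agents share a finite state space $\mathcal S$, a finite action space $\mathcal A$, a transition kernel $P$ and a discount factor $\gamma$. Agent $n\in[N]$ has reward $r_n:\mathcal S\times\mathcal A\to[0,1]$ and value functions $V_n^\pi,Q_n^\pi$. Their averages over agents are $V^\pi,Q^\pi$. An optimal policy $\pi^\star$ for the average reward has value $V^\star$.

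The mixing matrix $W$ is symmetric and doubly stochastic. Put $U=W-\mathbf 1\mathbf 1^\top/N$ and assume $\sigma=\|U\|_2<1$. We call $W$ *lazy* if its diagonal entries are at least $1/2$. Replacing $W$ by $(I+W)/2$ ensures this and at most halves the spectral gap. For a learning rate $\eta$, write
$$H=\frac1{1-\gamma},\qquad m=\frac1{1-\sigma},\qquad \beta=\eta H.$$

### 2.2 The FedNPG method

Agent $n$ holds logits $\theta_n^t$, the policy $\pi_n^t=\operatorname{softmax}(\theta_n^t)$, and $Q_n^t=Q_n^{\pi_n^t}$. Stacked over agents, Algorithm 1 of Yang et al. (2023) with uniform initialization is
$$\theta^{t+1}=W(\theta^t+\beta Z^t),\qquad Z^{t+1}=W(Z^t+Q^{t+1}-Q^t),$$
where $\theta^0=0$ and $Z^0=Q^0$. We omit normalizing constants, which do not affect the policies.

Let $\bar\theta^t$ and $\widehat Q^t$ be the averages of $\theta_n^t$ and $Q_n^t$. Set $\bar\pi^t=\operatorname{softmax}(\bar\theta^t)$ and $x_n^t=\theta_n^t-\bar\theta^t$.

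**Lemma 1.** *We have $\bar\theta^{t+1}=\bar\theta^t+\beta\widehat Q^t$. With $K_k=kU^{k+1}$, for $t\ge1$,*
$$\frac{x^t}{\beta}=tU^tQ^0+\sum_{k=1}^{t-1}K_k(Q^{t-k}-Q^{t-k-1})=U^tQ^0+\sum_{k=1}^{t-1}(K_k-K_{k-1})Q^{t-k}.\tag{1}$$

*Proof.* Unrolling gives $Z^i=W^iQ^0+\sum_{j=1}^iW^{i-j+1}(Q^j-Q^{j-1})$, whose average is $\widehat Q^i$. Insert this in $\theta^t=\beta\sum_{i<t}W^{t-i}Z^i$ and subtract the average. The second form follows by summation by parts. ∎

## 3 Iteration complexity of FedNPG

### 3.1 A lower bound for every learning rate

**Theorem 1 (Lower bound).** *There are absolute constants $c,H_0>0$ such that the following holds. Let $H\ge H_0$ and $\sigma\in[1/2,1)$, and suppose $W\xi=\sigma\xi$ for some $\xi\in\{\pm1\}^N$. For every $\eta>0$ and every integer $T\ge H^{9/4}m$, there is an instance with $|\mathcal S|,|\mathcal A|\le H$ and a state $s_0$ such that*
$$V^\star(s_0)-V^{\bar\pi^t}(s_0)\ge\frac{cH^{9/4}m}{T}\qquad\text{for all }T/2\le t\le T.$$

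The proof is in Appendix A. The assumption on $W$ holds for the lazy matrix $\sigma I+(1-\sigma)\mathbf 1\mathbf 1^\top/N$ with any even $N$, and for the lazy walk on a hypercube of dimension at least two. The learning rate may depend on $T$, $\gamma$ and $W$. The conclusion bounds both the last gap and the average gap from below.

### 3.2 A matching upper bound

**Theorem 2 (Upper bound).** *Let $L=\log(eNHTm)$. Suppose $W$ is lazy and $\eta\le c/(H^2mL^3)$, or $W$ is arbitrary and $\eta\le c/(H^2m^2L^3)$. Then, for every instance and every state $s$,*
$$\sum_{t=0}^{T-1}\big(V^\star(s)-V^{\bar\pi^t}(s)\big)\lesssim\frac{\log(2|\mathcal A|)}{\eta}+\eta^3H^9m^4L^5.$$

The proof is in Appendix B. For lazy $W$, choosing $\eta=c/(H^{9/4}mL^3)$ makes the right side $O(H^{9/4}mL^3\log(2|\mathcal A|))$. For arbitrary $W$, the theorem gives $\widetilde O(H^{9/4}m+H^2m^2)$.

Let $T_\varepsilon$ be the least integer with this property: for every $T\ge T_\varepsilon$, some constant learning rate gives average gap at most $\varepsilon$ at every state of every instance with at most $A$ actions.

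**Corollary 1 (Iteration complexity).** *Let $H$ and $W$ be as in Theorem 1, with $W$ lazy. For $A\ge H$ and $\varepsilon$ below an absolute constant,*
$$T_\varepsilon=\widetilde\Theta\left(\frac1{(1-\gamma)^{9/4}(1-\sigma)\varepsilon}\right).$$
*Only the upper bound hides logarithms, which involve $N,A,H,m$ and $1/\varepsilon$.*

The following informal account explains the exponent. Put $\kappa=\beta Hm$ and suppose $\kappa\le1$.

- *Tracking leaves a lasting error.* While a private Q-value moves by order $H$, the local policies disagree in a way that correlates with the private rewards. This shifts upstream logits by order $\kappa^2$, and the shift remains after consensus returns.
- *The error can be repeated.* Scheduling $M$ such movements requires logit offsets of order $M^2$. An MDP can generate offsets of order $H$, so $M\asymp\sqrt H$ is possible.
- *A ladder amplifies it.* Repeating the resulting wrong decision along order $H$ states gives cumulative gap $\kappa^2H^{3/2}/\beta$. This balances the usual $H/\beta$ at $\kappa=H^{-1/4}$, where both equal $H^{9/4}m$.

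## 4 Conclusions

On lazy networks, the guarantee for FedNPG improves to $\widetilde O(H^{9/4}/((1-\sigma)\varepsilon))$, and no constant learning rate improves it further beyond logarithms. The obstruction is specific to this algorithm and is not a lower bound for all decentralized methods. Whether entropy regularization or varying learning rates avoid it remains open.

## A Analysis of the lower bound

Symbols introduced here are local to this appendix.

### A.1 The hard instances

We use rewards in $[-1,1]$ of the form $r+\xi_nr'$. This is harmless: mapping each reward $z$ to $(1+z)/2$ and doubling $\eta$ preserves the policies and halves the gaps. The iterates depend on $n$ only through its *type* $\xi=\xi_n$. The two types are equally frequent, because the eigenvector is orthogonal to $\mathbf 1$.

A *scaled* value is a value multiplied by $\beta$. Write $\dot y^t=y^{t+1}-y^t$ and $S(z)=1/(1+e^{-z})$. By Lemma 1, an action with scaled Q-values $b^t+\xi y^t$ has logit $\sum_{k<t}b^k+\xi(\mathcal Ky)^t$. Here $(\mathcal Ky)^0=0$ and, with $w_k=k\sigma^{k+1}$,
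$$(\mathcal Ky)^t=t\sigma^ty^0+\sum_{k=1}^{t-1}w_k\dot y^{t-k-1}=\sigma^ty^0+\sum_{k=1}^{t-1}(w_k-w_{k-1})y^{t-k}.\tag{2}$$
Since $4^{-1/m}\le\sigma\le e^{-1/m}$ and $w_k-w_{k-1}=(1-k/m)\sigma^k$,
$$\sum_kw_k\le m^2,\qquad\sum_{k\le m}w_k\gtrsim m^2,\qquad\sum_k|w_k-w_{k-1}|\le m.\tag{3}$$

**Payoffs.** Include absorbing states with rewards $0,\pm1,\pm\xi$, and one state with two self-loops of rewards $0$ and $-1$. At iteration $t$, this last state has scaled value $-\beta HS(-\beta t)$. Define
$$f_t=\frac{S(-\beta t)}{\sum_{k\ge0}S(-\beta k)},\qquad G_t=\sum_{k<t}f_k.$$
For $\beta\le1$ we have $\beta\sum_kS(-\beta k)\in[1/2,2]$, so
$$f_t\lesssim\beta e^{-\beta t},\qquad 1-G_t\lesssim e^{-\beta t},\qquad G_t\gtrsim\min\{\beta t,1\}.\tag{4}$$

Transitions to these states with total probability at most $1/3$ can add to a scaled Q-value any *payoff*
$$a+\xi y-qf_t,\qquad |a|,|y|\le\beta H/16,\quad 0\le q\le H/16.$$
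We use $q>0$ only when $\beta\le1$. All other immediate rewards are zero, and unused probability goes to the zero-reward state.

**Clocks and ladder.** Fix an integer $M\ge0$ and positive numbers $\tau,Y,\Delta$ with $1/\tau\le Y/2$. Let $J=\lfloor H/2\rfloor$.

- For $0\le i\le M$ and $\varsigma=\pm1$, the *clock* $(i,\varsigma)$ is a state with two actions. Action "on" has payoff $\varsigma\xi Y-1/\tau$, and "off" has payoff $-if_t$.
- Each *ladder state* $s_j$, $0\le j\le J$, has an exit action for each $(i,\varsigma)$. This action enters clock $(i,\varsigma)$ with probability $1/(2\gamma)$ and has the additional payoff $j\Delta-(M-i)/\tau-i^2f_t/2$.
- For $j<J$, one more action continues from $s_j$ to $s_{j+1}$.

Duplicating the actions equally within each state gives a common action set of size $(2M+2)(2M+3)$ and leaves the dynamics unchanged. For $M\le\sqrt H/4$ and large $H$, there are at most $H$ states and $H$ actions.

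### A.2 Dynamics on the hard instances

The log-odds of "on" at clock $(i,\varsigma)$ are $\phi_i^t+\varsigma\xi\psi^t$, where
$$\phi_i^t=iG_t-t/\tau,\qquad\psi^t=Yt\sigma^t.$$
Define $p_i,d_i$ by $S(\phi_i\pm\psi)=p_i\pm d_i$, so that $0\le d_i\le p_i$. Exit $(i,\varsigma)$ at $s_j$ then has scaled Q-value $j\Delta+b_i+\varsigma\xi y_i$, where
$$b_i=-\frac{M-i}\tau-\frac{i^2+i}2f_t+\frac{p_i\dot\phi_i+d_iY}2,\qquad y_i=\frac{p_iY+d_i\dot\phi_i}2\ge\frac{YS(\phi_i)}8.\tag{5}$$
Its logit is $j\Delta t+B_i^t+\varsigma\xi x_i^t$, with $B_i^t=\sum_{k<t}b_i^k$ and $x_i=\mathcal Ky_i$.

Conditional on exiting at $s_j$, either type receives scaled value $j\Delta+v^t$, where
$$v=\sum_iP_i(b_i+y_i\tanh x_i),\qquad P_i=\frac{e^{B_i}\cosh x_i}{\sum_{i'}e^{B_{i'}}\cosh x_{i'}}.\tag{6}$$
The sum of the exponentiated exit logits is also the same for both types. By induction on $t$, so are the logit and Q-value of continuing.

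Let $\ell_j^t$ be the log-odds of continuing at $s_j$ under $\bar\pi^t$, so $\ell_j^0=-\log(2M+2)$. The local policies have no larger odds, because $\cosh\ge1$. Put $F^t=\log\big(\frac1{M+1}\sum_ie^{B_i^t}\big)$.

Suppose a local policy continues at $s_j$ and then exits at the random state $s_{j+\zeta}$. The scaled Q-value of continuing is $\mathbb E[\gamma^\zeta((j+\zeta)\Delta+v^t)]$. Therefore
$$\dot\ell_j^t\le\Delta\,\mathbb E\zeta+\omega v^t-\dot F^t,\qquad\omega=\mathbb E\gamma^\zeta\in[1/2,1].\tag{7}$$

Call iteration $t$ *blocked* if $\max_j\ell_j^t\le0$. At a blocked iteration, $\mathbb E\zeta\le2$ and $1-\omega\le2/H$. Also, the expected exit index of $\bar\pi^t$ from $s_0$ is at most one.

Apart from $j\Delta$, all payoffs averaged over types are nonpositive. Hence $\beta V^{\bar\pi^t}(s_0)\le\Delta$ at a blocked iteration. Continuing to $s_J$, exiting with $i=M$, choosing "off", and always taking the zero-reward self-loop earns at least $J\Delta/2$. Thus
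$$t\text{ is blocked}\quad\Longrightarrow\quad V^\star(s_0)-V^{\bar\pi^t}(s_0)\ge\frac{H\Delta}{8\beta}.\tag{8}$$

To separate the slow motion from the initial transient, set $z_i^t=\frac Y2S(i-t/\tau)$ and $e_i=y_i-z_i$. Then $x_i=-g_i+h_i$, where
$$g_i^t=-\sum_{k=1}^{t-1}w_k\dot z_i^{t-k-1}\ge0,\qquad h_i^t=t\sigma^ty_i^0+\sum_{k=1}^{t-1}w_k\dot e_i^{t-k-1}.\tag{9}$$

### A.3 Proof of Theorem 1

We split the learning rates into four ranges.

#### Case 1: $\beta m\le H^{-5/4}$

Use one state with two self-loops, whose rewards for all agents are $0$ and $-a$, where $a=\min\{1,1/(\beta T)\}$. For $t\le T$, the gap is $HaS(-\beta at)\ge Ha/4\ge H^{9/4}m/(4T)$.

#### Case 2: $H^{-5/4}<\beta m\le H^{-3/4}$

Take
$$M=\lfloor\sqrt H/4\rfloor,\quad\tau=\frac TM,\quad\kappa=\kappa_0\min\{1,\beta Hm\},\quad Y=\frac\kappa m,\quad\Delta=\frac{c_1\kappa^2}\tau.$$
The small constants $\kappa_0,c_1$ are chosen in Step 4, and $H_0$ is chosen afterwards. The implicit constants in Steps 1–3 do not depend on them. For large $H$,
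$$\beta\tau\ge M,\qquad M\beta\le Y,\qquad\tau\ge Hm,$$
and all payoffs are admissible. Using (2), (4) and the monotonicity of $f_t$, we obtain
$$|\dot\phi_i|,|y_i|\lesssim Y,\quad |x_i|,\psi\lesssim\kappa,\quad\sum_t\max_i|\ddot\phi_i^t|\lesssim Y,\quad\sum_t\psi^t\le\kappa m,\quad\sum_t|\dot\psi^t|\le\kappa.\tag{10}$$
Write $u=t/\tau$.

**Step 1: bounding the transient.** We have
$$2e_i=Y\big[S(iG_t-u)-S(i-u)\big]+Y\big[p_i-S(\phi_i)\big]+d_i\dot\phi_i.$$
The functions $p_i-S(\phi_i)$ and $d_i$ vanish at $\psi=0$ and have bounded first and second derivatives in $(\phi_i,\psi)$. They are therefore $O(\psi)$, with increments $O(|\dot\psi|+\psi|\dot\phi_i|)$. By (10), the last two terms contribute $O(Y)$ to $\sum_t\max_i|\dot e_i^t|$.

View the first bracket as a function of $(G,u)$. Its $u$-derivative is at most $M(1-G)$ in absolute value. Since $iG\le u+|iG-u|$, its $G$-derivative satisfies
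$$0\le iS'(iG-u)\le\min\{M,1/G\}+u/G.$$
In each step, change $G$ first and then $u$. By (4), the sum over $t$ of the largest increment over $i$ is at most
$$\int_0^1\min\{M,1/G\}\,dG+\sum_{t\ge1}\frac{tf_t}{\tau G_t}+\frac M\tau\sum_t(1-G_t)\lesssim\log M.$$
Thus $\sum_t\max_i|\dot e_i^t|\lesssim Y\log M$. Equations (3) and (9) now give
$$\sum_t\max_i|h_i^t|\lesssim\kappa m\log M,\quad\sum_t\max_i|\dot h_i^t|\lesssim\kappa\log M,\quad g_i\lesssim\frac{\kappa m}\tau,\quad|\dot g_i|\lesssim\frac\kappa\tau.\tag{11}$$

**Step 2: each clock is selected while it switches off.** The sequence $\phi_i$ is concave with bounded increments, so $S(\phi_i)$ has total variation at most two. Comparison with an integral, together with (10), gives
$$\sum_{k<t}(p_i^k\dot\phi_i^k+d_i^kY)=\log(1+e^{\phi_i^t})+O(1).$$
For $u\ge1$, we have $M^2(1-G_t)\lesssim M^2e^{-M}\lesssim1$. Summing (5) yields
$$B_i^t=a(u)-\tfrac12(i-u)^2+\tfrac12\log(1+e^{u-i})+O(1),$$
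where $a(u)$ does not depend on $i$.

Let $1\le u\le M$, and let $i$ be an integer nearest to $u$. The last display and the bound $\max_{i'}|x_{i'}|\lesssim1$ give $P_i\gtrsim1$. Moreover, (5) gives $y_i\gtrsim Y$, and the terms $k\le m$ in (9) give $g_i\gtrsim\kappa m/\tau$. Every $y_{i'}$ and $g_{i'}$ is nonnegative. Hence, for all $t\le T$,
$$\sum_iP_iy_i\tanh x_i\le-\frac{c\kappa^2}\tau\mathbf 1\{t\ge\tau\}+CY\max_i|h_i|.\tag{12}$$

**Step 3: accumulating the bias.** The function $\widetilde F=\log\big(\frac1{M+1}\sum_ie^{B_i}\cosh x_i\big)$ is convex in $(B,x)$, and $0\le\widetilde F-F\lesssim1$. Convexity gives
$$\widetilde F^{t+1}-\widetilde F^t\ge\sum_iP_i(b_i+\dot x_i\tanh x_i).$$
Also $|\dot x_i\tanh x_i|\le|\dot g_i|(g_i+|h_i|)+C\kappa|\dot h_i|$. By (11), the maximum over $i$ of this quantity sums over $t<T$ to $O(1+\kappa^2\log M)$. Combining this with (6), (11) and (12), we get an absolute constant $c_2>0$ such that
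$$\sum_{k<t}v^k-F^t\le C+C\kappa^2\log M-c_2\kappa^2t/\tau\qquad(t\le T).\tag{13}$$
Finally, $|b_i|\lesssim M/\tau+M^2f_t+Y\psi$. Together with (10) and (11), this gives $\sum_{t<T}|v^t|\lesssim M^2\le H$.

**Step 4: every iteration is blocked.** Suppose all iterations before $t\le T$ are blocked. At each of them, $\omega v\le v+2|v|/H$. Summing (7) and using (13),
$$\ell_j^t\le-\log(2M+2)+C+C\kappa_0^2\log M+(2c_1-c_2)\kappa^2t/\tau.$$
This is nonpositive if $c_1\le c_2/2$, $\kappa_0$ is small and $H_0$ is large. By induction, every $t\le T$ is blocked. By (8), the gap is at least a constant times
$$\frac{H^{3/2}}T\min\{1/\beta,\ \beta H^2m^2\}\ge\frac{H^{9/4}m}T.$$

In the remaining two cases, $\beta m>H^{-3/4}$. Put
$$Y=\beta H/16,\qquad\kappa=Ym\ge H^{1/4}/16,\qquad\nu=H^{5/4},$$
and let $c_3$ be a small absolute constant.

#### Case 3: $\log\kappa\le c_3\nu$

Take $M=0$ and drop the index $i$. Set
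$$\tau=\nu m\le T/H,\qquad\Gamma=\kappa\min\{\kappa,\nu\},\qquad\Delta=c_4\Gamma/T.$$
The payoffs are admissible, since $J\Delta\le Y$ for $c_4\le1$. Now $\dot F=b\ge-p/\tau$ and $0\le y\le Y$, so (7) gives
$$\dot\ell_j\le\Delta\,\mathbb E\zeta+\omega y\tanh x+p/\tau.\tag{14}$$

We have $e^0=0$ and $|e^t|\lesssim Y\psi^t$. Applying the second form of (2) to $e$,
$$|h^t|+\psi^t\lesssim\kappa^2(1+t/m)^3e^{-t/m}\lesssim\kappa^2e^{-t/(2m)}.$$
For $t\ge2m$, equations (3) and (9) give $g^t\gtrsim(\kappa/\nu)e^{-t/\tau}$. Consequently,
$$x^t\le-g^t/2\qquad\text{for all }t\ge t_0:=\lceil Cm\log(\kappa\nu)\rceil.$$
Taking $c_3$ small and $H_0$ large makes $t_0/(m\min\{\kappa,\nu\})$ as small as we wish.

We now sum (14). Before $t_0$, the terms $\omega y\tanh x$ total at most $Yt_0$, which is a small fraction of $\Gamma$. Afterwards they are nonpositive. Those with $\tau/2\le t<\tau$ total at most
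$$-c\tau Y\min\{1,\kappa/\nu\}=-c\Gamma.$$
Since $p^t\le S(-t/\tau)+\min\{1,\psi^t\}$, we also have $\sum_tp^t/\tau\lesssim1$.

The first term of (14) contributes at most $J\Delta\lceil\tau\rceil\le\Delta T$ before time $\lceil\tau\rceil$. It contributes at most $2\Delta$ at each later blocked iteration. For small $c_4$, induction therefore gives
$$\ell_j^t\le-c\Gamma+3\Delta T\le0\qquad(\lceil\tau\rceil\le t\le T).$$
By (8), the gap is at least $cH^2m\min\{\kappa,\nu\}/T\gtrsim H^{9/4}m/T$.

#### Case 4: $\log\kappa>c_3\nu$

No ladder is needed. Take a state with two actions of payoffs $\pm\xi Y$. Its global value is zero under every policy, but both types evaluate it at scaled value $Y\tanh\psi^t$. Let $s_0$ offer a choice between moving to this state and taking the sure payoff $\Delta=c_5\kappa\nu/T\le Y$.

The log-odds of moving are $\gamma Y\sum_{k<t}\tanh\psi^k-\Delta t$. For $m\le k\le c_3\nu m/2$, we have $\psi^k\ge\kappa4^{-k/m}\ge1$. Hence, for $T/2\le t\le T$ and small $c_5$, the log-odds are at least $c\kappa\nu-\Delta T\ge0$. The gap is then at least $\Delta/(2\beta)\asymp H^{9/4}m/T$. ∎

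## B Analysis of the upper bound

### B.1 Trajectory norms and key lemmas

We interpret discounting as killing the trajectory with probability $1-\gamma$ after each step. Sums $\sum_h$ run over its live steps. For $f:\mathcal S\to\mathbb R$, let $\mathcal G^\pi f(s)=\mathbb E_s^\pi\sum_hf(s_h)$.

For $y:\mathcal S\times\mathcal A\to\mathbb R$ and a distribution $\mu$ on states, define
$$v_\pi[y](s)=\operatorname{Var}_{a\sim\pi(\cdot|s)}y(s,a),\qquad\|y\|_{\pi,\mu}^2=\mathbb E_{s\sim\mu}\,\mathcal G^\pi v_\pi[y](s).$$
We write $\|y\|_{\pi,s}$ when $\mu$ is a point mass, and set
$$\|y\|_{\pi,*}=\max\Big\{\|y\|_\infty,\ \max_s\|y\|_{\pi,s}\Big\}\le\sqrt H\|y\|_\infty.$$
Let $\pi_x$ be the policy proportional to $\pi e^x$. Inner products below are over actions. The next three lemmas are proved in Appendix C.

**Lemma 2.** *For nonnegative functions $f,g$ on $\mathcal S$,*
$$\mathbb E_s^\pi\Big(\sum_hf(s_h)g(s_h)\Big)^2\le16\,\|\mathcal G^\pi f^2\|_\infty\,\mathcal G^\pi g^2(s).$$

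**Lemma 3.** *Suppose $\|x\|_{\pi,*}\le\alpha\le1/40$.*

*(a) For any reward in $[0,1]$, we have $\|Q^{\pi_x}\|_{\pi,*}\le2H$ and*
$$\big(V^{\pi_x}(s)-V^\pi(s)\big)^2+\|Q^{\pi_x}-Q^\pi\|_{\pi,s}^2\le(15H)^2\|x\|_{\pi,s}^2.$$

*(b) For every $y$, $\ \frac12\|y\|_{\pi,*}\le\|y\|_{\pi_x,*}\le2\|y\|_{\pi,*}$.*

*(c) For every $y$ and $\mu$, $\ \|y\|_{\pi,\mu}\le2\|y\|_{\pi_x,\mu}+2\sqrt H e^{-1/(16\alpha)}\|y\|_\infty$.*

**Lemma 4.** *For $k\ge1$, $\|U^k\|\le\min\{2,\sqrt N\sigma^k\}$. If $W$ is lazy, then $\|K_k-K_{k-1}\|\lesssim L$.*

### B.2 Proof of Theorem 2

Let $\delta=e^{-20L}$ and $D=\lceil CmL\rceil$, with $C$ large enough that $\sum_{k\ge D}(k+1)\sqrt N\sigma^k\le\delta$. Put
$$\Lambda=D+\sum_{k=1}^D\|K_k-K_{k-1}\|,\qquad\kappa=\beta H\Lambda,\qquad\vartheta=\beta HD\le\kappa.$$
By Lemma 4, $\Lambda\lesssim DL$ for lazy $W$, and $\Lambda\lesssim D^2$ always. Either hypothesis on $\eta$ therefore makes $\kappa L$ smaller than any prescribed absolute constant.

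In norm subscripts, $t$ stands for $\bar\pi^t$. The quantity to bound is
$$R=\max_s\sum_{t<T}\big(V^\star(s)-V^{\bar\pi^t}(s)\big).$$

**Step 1: policies within one mixing window are close.** We claim that for all $t,n$ and all $j\ge0$ with $t-D-1\le j\le t$,
$$\|x_n^t\|_{t,*}\le14\kappa,\qquad\|\bar\theta^j-\bar\theta^t\|_{t,*}\le14\kappa.\tag{15}$$
This holds at $t=0$. Assume it through time $t$. For $j$ in the window, Lemma 3(b) gives $\|\theta_n^j-\bar\theta^t\|_{t,*}\le42\kappa$. Lemma 3(a) then gives
$$\|Q_n^j\|_{t,*}\le2H.\tag{16}$$
It follows that $\|\bar\theta^{t+1}-\bar\theta^j\|_{t,*}\le2\beta H(D+1)\le4\kappa$ for $t-D\le j\le t$. The second form of (1), with lags beyond $D$ bounded through the sup norm, gives
$$\|x_n^{t+1}\|_{t,*}\le4\beta H+2\beta H\Lambda+C\beta H^{3/2}\delta\le7\kappa.$$
Changing the reference policy to $\bar\pi^{t+1}$ costs a factor of at most two. This proves (15).

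Since $\kappa L$ is small, Lemma 3(c) now gives
$$\|y\|_{t,\mu}\le2\|y\|_{j,\mu}+\delta\|y\|_\infty\qquad(t-D-1\le j\le t+1,\ j\ge0).\tag{17}$$

**Step 2: policy movement controls disagreement.** Fix $\mu$ and define
$$G_t=\|\widehat Q^t\|_{t,\mu},\qquad X_t=\max_n\|x_n^t\|_{t,\mu},$$
both taken to be zero for $t<0$. Decompose $Q_n^t=Q_n^{\bar\pi^t}+E_n^t$, so $E_n^0=0$. Lemma 3(a) gives
$$\|Q_n^{\bar\pi^{j+1}}-Q_n^{\bar\pi^j}\|_{j,\mu}\le15\beta HG_j,\qquad\|E_n^j\|_{j,\mu}\le15HX_j.$$
Apply the first form of (1) to $Q_n^{\bar\pi^t}$ and the second to $E_n^t$. By (16) and (17),
$$X_t\lesssim\beta HD\,\mathbf 1\{t\le D\}+\beta^2HD\sum_{k=1}^DG_{t-k-1}+\beta H\sum_{k=1}^D\|K_k-K_{k-1}\|X_{t-k}+\beta H^2D^2\delta.$$

For $\lambda\in\{0,1\}$, let $|a|_\lambda^2=\sum_{t<T}(D+\lambda t)a_t^2$. A delay of at most $D+1$ increases this norm by a factor of at most $\sqrt3$. The third term above thus contributes $O(\kappa)|X|_\lambda$, which we absorb on the left. Since $HTD\delta\lesssim1$, we obtain
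$$H|X|_\lambda\lesssim\vartheta HD+\vartheta^2|G|_\lambda.\tag{18}$$

**Step 3: value improvement controls policy movement.** Let $e^t=\widehat Q^t-Q^{\bar\pi^t}$, the average of the $E_n^t$. Along the logits $\bar\theta^t+u\beta\widehat Q^t$, $u\in[0,1]$, action variances change by a factor of at most two. At each state,
$$\begin{aligned}\langle\bar\pi^{t+1}-\bar\pi^t,Q^{\bar\pi^t}\rangle&=\beta\int_0^1\operatorname{Cov}_u(\widehat Q^t,\widehat Q^t-e^t)\,du\\&\ge\frac\beta4v_{\bar\pi^{t+1}}[\widehat Q^t]-\beta v_{\bar\pi^{t+1}}[e^t].\end{aligned}$$
By the performance difference identity, applying $\mathcal G^{\bar\pi^{t+1}}$ to the left side gives $V^{\bar\pi^{t+1}}-V^{\bar\pi^t}$. Let $\Gamma_t=\mathbb E_\mu[V^\star-V^{\bar\pi^t}]\in[0,H]$. Using (17),
$$\beta G_t^2\le32(\Gamma_t-\Gamma_{t+1})+C\beta H^2(X_t^2+\delta^2).$$

Multiply by $D+\lambda t$ and sum. Summation by parts gives $\sum_{t<T}(D+\lambda t)(\Gamma_t-\Gamma_{t+1})\le DH+\lambda R$. Insert (18), use $\beta H^2D^2=\vartheta HD$, and absorb $C\beta\vartheta^4|G|_\lambda^2$. The result is
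$$\beta|G|_\lambda^2\lesssim DH+\lambda R.$$
The case $\lambda=0$ gives the first bound below. The case $\lambda=1$, with (18) and Cauchy–Schwarz, gives the second. Both hold for every $\mu$:
$$\beta\sum_{t<T}G_t^2\lesssim H,\qquad H\sum_{t<T}X_t\lesssim\sqrt L\Big(\vartheta HD+\vartheta^2\sqrt{R/\beta}\Big).\tag{19}$$

**Step 4: closing the bound.** Fix a state $s$. Since $\beta H\le1$ and $e^z\le1+z+z^2$ for $|z|\le1$, at this state
$$\mathrm{KL}(\pi^\star\|\bar\pi^t)-\mathrm{KL}(\pi^\star\|\bar\pi^{t+1})\ge\beta\langle\pi^\star-\bar\pi^t,\widehat Q^t\rangle-\beta^2v_{\bar\pi^t}[\widehat Q^t].$$
Telescoping, and using (19) with $\mu$ concentrated at $s$, gives
$$\sum_{t<T}\langle\pi^\star-\bar\pi^t,\widehat Q^t\rangle(s)\le\frac{\log|\mathcal A|}\beta+CH.\tag{20}$$

It remains to replace $\widehat Q^t$ by $Q^{\bar\pi^t}$. Note that $E_n^t=\gamma P(V_n^{\pi_n^t}-V_n^{\bar\pi^t})$. Let $\mu_s$ be the next-state distribution from $s$ under $\pi^\star$. Lemma 3(a) and Jensen's inequality give
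$$|\langle\pi^\star,e^t\rangle(s)|\le15H\max_n\|x_n^t\|_{t,\mu_s},\qquad|\langle\bar\pi^t,e^t\rangle(s)|\le15H\max_n\|x_n^t\|_{t,s}.$$
The second bound also uses $\gamma P^\pi\mathcal G^\pi f\le\mathcal G^\pi f$ for $f\ge0$, where $P^\pi$ is the state transition matrix of $\pi$. Neither starting distribution depends on $t$, so (19) bounds both sums over $t$.

Add these errors to (20) and apply $\mathcal G^{\pi^\star}$. The performance difference identity yields
$$R\lesssim H\left(\frac{\log|\mathcal A|}\beta+H+\sqrt L\,\vartheta HD+\sqrt L\,\vartheta^2\sqrt{R/\beta}\right).$$
Here $H\le1/\beta$ and $\sqrt L\,\vartheta HD=\sqrt L\,\vartheta^2/\beta\le1/\beta$. Solving for $R$,
$$R\lesssim\frac{H\log(2|\mathcal A|)+LH^2\vartheta^4}\beta\lesssim\frac{\log(2|\mathcal A|)}\eta+\eta^3H^9m^4L^5.\qquad∎$$

## C Proofs of key lemmas

### C.1 Proof of Lemma 2

Set all functions to zero after killing. Let $\Xi=\sum_h(fg)(s_h)$ and $u=\mathcal G^\pi(fg)$. Expanding the square, the Markov property and Cauchy–Schwarz give
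$$\mathbb E\Xi^2\le2\mathbb E\sum_h(fgu)(s_h)\le2\big(\mathcal G^\pi g^2(s)\big)^{1/2}\Big(\mathbb E\sum_h(f^2u^2)(s_h)\Big)^{1/2}.$$
Put $M_k=\max_{h\le k}u(s_h)^2$ and $M_{-1}=0$. Then
$$\mathbb E\sum_h(f^2u^2)(s_h)\le\mathbb E\sum_k(M_k-M_{k-1})\sum_{h\ge k}f(s_h)^2\le\|\mathcal G^\pi f^2\|_\infty\,\mathbb EM_\infty.$$
The value $u(s_h)$ is at most the conditional expectation of $\Xi$ given the history up to $s_h$. Doob's inequality therefore gives $\mathbb EM_\infty\le4\mathbb E\Xi^2$. Since $\mathbb E\Xi^2$ is finite, rearranging proves the lemma. ∎

### C.2 Proof of Lemma 3

For any reward with trajectory sum $\Xi$, orthogonality of the increments of its Doob martingale gives
$$V^\pi(s)^2+\|Q^\pi\|_{\pi,s}^2\le\mathbb E_s^\pi\Xi^2.\tag{21}$$
Indeed, revealing $a_h$ contributes the increment $Q^\pi(s_h,a_h)-V^\pi(s_h)$. The right side is at most $2H^2$ for rewards in $[0,1]$. For nonnegative rewards depending only on the state, expanding the square bounds it by $2\|V^\pi\|_\infty^2$.

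For $u\in[0,1]$, the ratio $\pi_{ux}/\pi$ lies in $[e^{-2\alpha},e^{2\alpha}]$. Action variances compare by the same factors. Hence
$$|\langle\pi_x-\pi,y\rangle|=\Big|\int_0^1\operatorname{Cov}_{\pi_{ux}}(x,y)\,du\Big|\le2\sqrt{v_\pi[x]\,v_\pi[y]}.\tag{22}$$

**Part (a).** For an arbitrary reward, let $\Delta V=V^{\pi_x}-V^\pi$ and $\Delta Q=Q^{\pi_x}-Q^\pi$. Then $\Delta V$ is the value under $\pi$ of the state reward $b=\langle\pi_x-\pi,Q^\pi+\Delta Q\rangle$. The corresponding Q-function is $b+\Delta Q$, which has the same action variance as $\Delta Q$.

Put $q=\max_s\|Q^\pi\|_{\pi,s}$. Apply (21) to $b$, bound $|b|$ by (22), and use Lemma 2 on each of the two resulting terms:
$$\big(\Delta V(s)^2+\|\Delta Q\|_{\pi,s}^2\big)^{1/2}\le8q\|x\|_{\pi,s}+8\alpha\|\Delta Q\|_{\pi,s}.$$
Since $8\alpha\le1/5$,
$$\big(\Delta V(s)^2+\|\Delta Q\|_{\pi,s}^2\big)^{1/2}\le10q\|x\|_{\pi,s}.\tag{23}$$
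For rewards in $[0,1]$ we have $q\le\sqrt2H$, and both assertions follow.

**Part (b).** Apply (23) to the nonnegative state reward $v_\pi[y]$. Now $q\le\sqrt2\|V^\pi\|_\infty$, so $\|\Delta V\|_\infty\le0.36\|V^\pi\|_\infty$. Replacing $v_\pi[y]$ by $v_{\pi_x}[y]$ costs a factor of at most $e^{1/20}$ in either direction. The claim follows.

**Part (c).** Let $\Theta=\sum_h\log(\pi/\pi_x)(a_h|s_h)$ be the trajectory log-likelihood ratio. Set $B=\sum_hv_\pi[x](s_h)$ and $p=1/(2\alpha)$.

The inequality $e^z\le1+z+z^2$ on $[-1,1]$ gives $\mathbb E_{a\sim\pi}(\pi/\pi_x)^p\le\exp(2p^2v_\pi[x])$ at each state. The resulting supermartingale shows that $\mathbb E^\pi e^{p\Theta-2p^2B}\le1$.

Repeated use of the Markov property gives Khas'minskii's bound $\mathbb E^\pi B^k\le k!\,\alpha^{2k}$. Thus $\mathbb E^\pi e^{2p^2B}\le2$. By Cauchy–Schwarz, $\mathbb E^\pi e^{p\Theta/2}\le\sqrt2$, so
$$\mathbb P^\pi(\Theta>1)\le\sqrt2\,e^{-1/(4\alpha)}.$$

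Finally, split $\mathbb E_\mu^\pi\sum_hv_\pi[y](s_h)$ according to whether $\Theta\le1$. On that event, change measure to $\pi_x$. On its complement, use Cauchy–Schwarz and the bound $2H^2$ on the second moment of the lifetime. This gives
$$\|y\|_{\pi,\mu}^2\le e^{1+2\alpha}\|y\|_{\pi_x,\mu}^2+2He^{-1/(8\alpha)}\|y\|_\infty^2,$$
which implies (c). ∎

### C.3 Proof of Lemma 4

The first claim follows from $U^k=W^k-\mathbf 1\mathbf 1^\top/N$ and $\|\cdot\|\le\sqrt N\|\cdot\|_2$.

If $W$ is lazy, then $W=(I+W')/2$ with $W'$ symmetric and stochastic, so $W$ is positive semidefinite. Define $W^z$ spectrally for $\operatorname{Re}z>0$. On this half-plane, $\|W^z\|\le\sqrt N$.

For $a\in(0,1]$, the binomial series gives $\|W^a\|\le\sum_j\big|\binom aj\big|=2$. Hence $\|W^u\|\le2$ for all real $u>0$. The three-lines theorem, applied to $w\mapsto W^{\exp w}$, yields
$$\|W^z\|\le2N^{|\arg z|}\qquad(|\arg z|\le\pi/4).$$
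In particular, $\|W^z\|\le2e$ on the disc $|z-u|\le u/(2L)$. Cauchy's estimate gives $\|\frac d{du}W^u\|\le4eL/u$, and so $k\|W^k-W^{k+1}\|\le4eL$. The identity $K_k-K_{k-1}=U^k-k(W^k-W^{k+1})$ completes the proof. ∎
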